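# Stochastic Frank-Wolfe with Plain Averages under Heavy Tails: A Lower Bound for Fixed Coefficients and a Stopping Test That Avoids It

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether projection-free stochastic optimization needs a robust gradient estimator to succeed with high probability. The objective is smooth and convex, the constraint set is compact, and the stochastic gradients have a bounded $(1+\alpha)$-th moment, $0<\alpha\le1$. Let $q=(1+\alpha)/\alpha$.

We first study *linear* methods, which combine gradients and linear-minimization answers with coefficients fixed in advance. Suppose that the dimension is large and the failure probability is at most a sufficiently high power of the accuracy $\epsilon$. For $\alpha=1$, such a method with $n$ gradients and $T$ linear minimizations must have $nT=\Omega(\epsilon^{-4})$, although $nT=O(\epsilon^{-3})$ suffices in expectation. For every $\alpha$, keeping $T=\tilde O(\epsilon^{-1})$ forces $n=\tilde\Omega(\epsilon^{-q-1})$. Both bounds are tight up to logarithms.

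We then show that the stopping test of conditional gradient sliding removes this obstruction. Repeating the test on plain mini-batch averages gives $n=\tilde O(\epsilon^{-q})$ and $T=\tilde O(\epsilon^{-1})$ with high probability, with no clipping.

## 1 INTRODUCTION

We study the problem

$$\min_{x\in\mathcal X}\ \{f(x)=\mathbb E_\xi[F(x,\xi)]\},\tag{1}$$

where $f$ is smooth and convex and $\mathcal X\subset\mathbb R^d$ is compact and convex. Stochastic Frank-Wolfe (SFW) and Stochastic Conditional Gradient Sliding (SCGS) [9] access $f$ through a Stochastic First-order Oracle (SFO) and $\mathcal X$ through a Linear Minimization Oracle (LMO).

Tang, Balasubramanian and Lee [18] considered (1) with heavy-tailed gradients. They argued that the mini-batch average in SCGS should be replaced by a robust mean estimator. With a clipped estimator, they obtained high-probability bounds of order $\epsilon^{-q-1/2}$ for the SFO and $\epsilon^{-1}$ for the LMO. They gave no lower bound, so it remained open what is lost by keeping the average.

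A small example shows what is at stake. Let $\mathcal X=[0,1]$ and $f(x)=x$, and let the gradient noise consist of rare large spikes. One negative spike in the last batch sends the last proximal point of SCGS to $1$. After $N$ iterations this point has weight $2/(N+1)$ in the output, so the usual choice $N\asymp\epsilon^{-1/2}$ leaves an error of order $\sqrt\epsilon$. A larger spike does no further harm, because the set is compact.

This suggests splitting the samples into about $1/\epsilon$ groups, each responsible for an $\epsilon$ fraction of the output. Small groups are noisy, however. We show that a method with fixed coefficients must split its samples in essentially this way, and must then spend LMO calls cancelling the noise of each group. A method that tests the Frank-Wolfe gap avoids this cost.

### 1.1 RELATED WORKS

**Robust stochastic optimization:** Clipping gives high-probability bounds under $(1+\alpha)$-th moments [14]. The exponent $q$ of the sample complexity is classical [13], and its dependence on the confidence level is settled in [10, 21]. These works do not count LMO calls. High-probability Frank-Wolfe bounds based on clipping or robust estimators appear in [15, 18].

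**Methods without clipping:** Unmodified stochastic gradient methods converge in expectation under heavy tails [3, 11]. Our analysis borrows from that work the idea of using the diameter to control the quadratic noise term. The tail bounds in [17] for unclipped averaged SGD contain terms polynomial in the inverse failure probability. In nonconvex problems, normalization [5] and bounded Frank-Wolfe steps [2] can take over the role of clipping.

**Lower bounds for projection-free algorithms:** Deterministic smooth problems require $\Omega(1/\epsilon)$ LMO calls in high dimension [6, 7]. Recent papers prove regret lower bounds against adversarial online losses [1, 16, 19]. Like [7], we use a resisting oracle that keeps unused vertices in reserve. Our hard objectives are fixed and linear, so one exact gradient and one LMO call would solve them. To our knowledge, the trade-off below, which is caused by the confidence requirement, is new.

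### 1.2 PRELIMINARIES AND OUR CONTRIBUTIONS

Let $x_*$ be a minimizer of (1). The LMO may return any exact minimizer of the linear function it is given.

**Definition 1.1.** A random point $\hat x\in\mathcal X$ is $(\epsilon,\delta)$-optimal if $\mathbb P(f(\hat x)-f(x_*)>\epsilon)\le\delta$.

**Assumption 1.1.** The set $\mathcal X$ has Euclidean diameter at most $D$, and $f$ is convex with $L$-Lipschitz gradient.

**Assumption 1.2.** At every $x\in\mathcal X$, the SFO returns a fresh sample $G$ with $\mathbb EG=\nabla f(x)$ and $\mathbb E\|G\|^{1+\alpha}\le\sigma^{1+\alpha}$, where $\alpha\in(0,1]$.

This is Assumption 1.2 of [18]. It implies $\|\nabla f\|\le\sigma$ on $\mathcal X$. We write

$$p=1+\alpha,\qquad q=\frac{1+\alpha}{\alpha},\qquad \kappa=\frac{\sigma D}{\epsilon},\qquad \ell=\log\frac2\delta,$$

and assume $\kappa\ge2$ and $\delta\le1/2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha$. Our upper bounds assume $LD\le\sigma$, which can always be arranged by enlarging $\sigma$.

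Our **main contributions** are the following.

- Theorem 3.1 is a joint SFO and LMO lower bound for all linear methods (Definition 2.1), in high dimension and at polynomially small $\delta$.
- Theorem 3.2 matches it up to logarithms along the whole trade-off when $\alpha=1$, and at $T=\tilde O(\kappa)$ for every $\alpha$.
- Theorem 3.3(a) shows that SCGS with plain averages has the minimax SFO complexity once its parameters are retuned. Theorem 3.3(b) adds repeated stopping tests and makes both oracle counts nearly optimal.

| Estimator | Inner procedure | Result | SFO | LMO |
|---|---|---|---|---|
| Clipped | Stopping test | [18, Thm. 3.2(a)] | $\ell^{1+1/(2q)}\epsilon^{-q-1/2}$ | $\ell^{1/q}\epsilon^{-1}$ |
| Average | $I$ fixed steps, $1\le I\le\kappa$ | Thm. 3.2(a) | $\ell\kappa^{q+1}/I$ | $\ell\kappa I$ |
| Average | Stopping test | Thm. 3.3(a) | $\ell\kappa^q$ | $\ell\kappa^2$ |
| Average | Repeated stopping tests | Thm. 3.3(b) | $\ell(\kappa\log\kappa)^q$ | $\ell\kappa$ |

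Table 1: Orders of the oracle counts for an $(\epsilon,\delta)$-optimal point. The first row suppresses $\sigma$, $L$ and $D$.

## 2 STOCHASTIC FRANK-WOLFE ALGORITHMS WITH PLAIN AVERAGES

We use two versions of the inner Frank-Wolfe procedure. The tested version is the Inexact Conditional Gradient (ICG) method of [9, 18]. The fixed version returns two points, as in Lan's gradient sliding [8].

**Algorithm 1** Inner procedure

> **Input:** $x\in\mathcal X$, a vector $g$, $\gamma\ge0$, and either a tolerance $\mu$ or a step count $I$.
>
> Set $u_0=x$. For $t=1,2,\dots$, compute
> $$v_t\in\arg\min_{u\in\mathcal X}\langle g+\gamma(u_{t-1}-x),u\rangle,\qquad u_t=\tfrac{t-1}{t+1}u_{t-1}+\tfrac2{t+1}v_t .$$
> *Tested version,* $\mathrm{ICG}(x,g,\gamma,\mu)$. Stop at the first $t$ with $\langle g+\gamma(u_{t-1}-x),u_{t-1}-v_t\rangle\le\mu$. Return $y=x^+=u_{t-1}$.
>
> *Fixed version.* Stop after $I$ steps. Return $y=u_I$ and $x^+=\frac{2}{I(I+1)}\sum_{t=1}^It\,u_{t-1}$.

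The tested version stops after $O(1+\gamma D^2/\mu)$ LMO calls [6, Theorem 2]. When $\gamma=0$, it makes at most two calls and returns either $x$ or a minimizer of $\langle g,\cdot\rangle$.

**Algorithm 2** Sliding with plain averages

> **Input:** $x_0=z_0\in\mathcal X$, integers $N,m\ge1$ and $J\ge0$, and $\gamma,\mu>0$. Set $\tau=2^{-J}\sigma$ and $\theta_k=2/(k+1)$. Fix a complete binary tree of depth $J$.
>
> For $k=1,\dots,N$:
> 1. Set $w_k=(1-\theta_k)z_{k-1}+\theta_kx_{k-1}$.
> 2. For each node $\nu$ of depth $j$, draw $\lceil m2^{-j}\rceil$ fresh gradients at $w_k$. Let $\bar G_\nu$ be $k/N$ times their average.
> 3. Run Algorithm 1 on $(x_{k-1},\bar G_{\rm root},\gamma)$. Call its outputs $y_{\rm root}$ and $x_k$.
> 4. Going down the tree, set $y_\nu=\mathrm{ICG}(y_{{\rm parent}(\nu)},\bar G_\nu,0,3\cdot2^j\tau D)$ at each node $\nu$ of depth $j\ge1$.
> 5. Let $\bar y_k$ be the average of $y_\nu$ over the leaves. Set $z_k=(1-\theta_k)z_{k-1}+\theta_k\bar y_k$.
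>
> **Output:** $z_N$.

With $J=0$ and the tested version in step 3, this is Algorithm 2 of [18] with its sample-average estimator, $\gamma_k=\gamma N/k$ and $\mu_k=\mu N/k$.

### 2.1 LINEAR METHODS

**Definition 2.1.** A *linear method* with $n\ge1$ SFO calls and $T\ge1$ LMO calls is specified by real numbers $a_{ti},b_{ts}$ and a probability vector $(\lambda_0,\dots,\lambda_T)$. From a given $v_0\in\mathcal X$, it computes

$$\phi_t=\sum_{i=1}^na_{ti}G_i+\sum_{s=0}^{t-1}b_{ts}v_s,\qquad v_t\in\arg\min_{u\in\mathcal X}\langle\phi_t,u\rangle\qquad(1\le t\le T),\tag{2}$$

and outputs $\sum_{t=0}^T\lambda_tv_t$. Here $G_i$ is the $i$-th SFO answer, taken at any point of the method's choice, and $a_{ti}=0$ if $G_i$ has not yet been drawn. The coefficients are deterministic. They may depend on $\alpha,\sigma,L,D,d,\epsilon,\delta$, but not on oracle answers.

There is no restriction on the signs or sizes of $a_{ti}$ and $b_{ts}$. The class contains mini-batch SFW [4], momentum SFW [12] and SPIDER Frank-Wolfe [20] with any preset schedules. It also contains Algorithm 2 with $J=0$ and the fixed inner procedure.

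## 3 HIGH-PROBABILITY BOUNDS WITH PLAIN AVERAGES

### 3.1 A LOWER BOUND FOR LINEAR METHODS

**Theorem 3.1.** *Let $\kappa\ge320$ and $d\ge20n^2T$, and let $\delta\le(n\kappa)^{-6K}$ for an integer $K\ge1$. Suppose that a linear method is $(\epsilon,\delta)$-optimal on every instance in $\mathbb R^d$ that has a linear objective and satisfies Assumptions 1.1 and 1.2. Then, for a constant $c_\alpha>0$,*

$$T\ \ge\ c_\alpha\,\kappa^2\min\left\{1,\ \frac{(K\kappa)^{1+2/q}}{n^{2/q}}\right\}.\tag{3}$$

**Corollary 3.1.** *In Theorem 3.1, replace the condition on $\delta$ by $\delta\le\kappa^{-(12+9q)}$.*

*(a) If $\alpha=1$, then $nT=\Omega(\kappa^4)$.*

*(b) For every $\alpha$, if $T<c_\alpha\kappa^2$, then $n=\Omega\big(\kappa^{q+1}(\kappa/T)^{q/2}\big)$.*

The proof, in Appendix A, runs the same coefficients on three instances. A noiseless instance shows that most of the output weight lies on calls whose vertex coefficients are polynomially bounded relative to their gradient coefficients. An instance with rare spikes then shows that these calls depend on nearly disjoint groups of samples. In the third instance the noise is copied into many blocks of coordinates, and each LMO answer can help to cancel it in only one block.

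### 3.2 ORACLE COMPLEXITY WITH A FIXED NUMBER OF INNER STEPS

Our high-probability upper bounds all come from one estimate, proved in Appendix B.

**Lemma 3.1.** *Let Assumptions 1.1 and 1.2 hold, and suppose that $4L/N\le\gamma\le\tau/D$ and $\mu\le\tau D/2$. If step 3 uses the fixed version, suppose also that $2\gamma D^2/(I+1)\le\mu$. Then, with probability at least $1-\delta$,*

$$f(z_N)-f(x_*)\le2\mu+\frac{30\,\tau D\ell}{N}+224(J+1)\,\sigma D\left(\frac{\sigma}{\gamma Dm}\right)^{\alpha}.\tag{4}$$

Given $J$ and $\gamma$, we make each term in (4) at most $\epsilon/3$ by setting

$$\mu=\frac\epsilon6,\qquad N=\left\lceil\frac{90\tau D\ell}{\epsilon}+\frac{4L}\gamma\right\rceil,\qquad m=\left\lceil\frac{\sigma}{\gamma D}\big(672(J+1)\kappa\big)^{1/\alpha}\right\rceil.\tag{5}$$

**Theorem 3.2.** *Let Assumptions 1.1 and 1.2 hold with $LD\le\sigma$. Run Algorithm 2 with $J=0$, the fixed inner procedure with $1\le I\le\kappa$ steps, and $\gamma=\epsilon I/(12D^2)$.*

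*(a) With the parameters (5), this linear method is $(\epsilon,\delta)$-optimal, and*
$$n=O(\ell\kappa^{q+1}/I),\qquad T=O(\ell\kappa I).$$

*(b) With $I=\lceil\sqrt\kappa\rceil$, $N=48I$ and $\mu,m$ as in (5), it has $\mathbb Ef(z_N)-f(x_*)\le\epsilon$, with $n=O(\kappa^q)$ and $T=O(\kappa)$.*

**Remark 3.1.** For $\alpha=1$, part (a) gives $nT=O(\ell^2\kappa^4)$. In the range $T<c_\alpha\kappa^2$, Theorem 3.1 gives $nT=\Omega(\ell^2\kappa^4/\log^2(n\kappa))$, so the dependence on the confidence level is also nearly sharp. Part (b) has $nT=O(\kappa^3)$. The extra factor $\kappa$ is therefore the price of high confidence.

### 3.3 IMPROVING THE ORACLE COMPLEXITY WITH THE STOPPING TEST

**Theorem 3.3.** *Let Assumptions 1.1 and 1.2 hold with $LD\le\sigma$. Run Algorithm 2 with the tested inner procedure, $\gamma=\tau/D$ and the parameters (5). In both cases below, the output is $(\epsilon,\delta)$-optimal.*

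*(a) For $J=0$, the oracle counts are $n=O(\ell\kappa^q)$ and $T=O(\ell\kappa^2)$.*

*(b) For $J=\lceil\frac12\log_2\kappa\rceil$, they are $n=O(\ell(\kappa\log\kappa)^q)$ and $T=O(\ell\kappa)$.*

**Remark 3.2.** For $\kappa\ge6$ and $\delta\le1/4$, every algorithm needs $n=\Omega(\ell\kappa^q)$; see [10] or the end of Appendix A. Thus part (a) has the minimax SFO complexity. Part (b) improves the SFO bound of [18, Theorem 3.2(a)] by nearly $\epsilon^{-1/2}$. Its LMO bound has the same power of $\epsilon$ as theirs and a larger power of $\ell$. The exponent $q$ is already known for clipped methods [14]. What is new is attaining it with plain averages and $\tilde O(1/\epsilon)$ LMO calls.

## 4 CONSEQUENCES FOR PRACTICE AND OUTLOOK

It is convenient to implement sliding with a preset number of inner steps. By Theorem 3.2(b), this costs only constants in expectation. By Theorem 3.1, it costs a polynomial factor at high confidence, and no choice of momentum, step sizes or batch sizes repairs the loss. With $\tilde O(1/\epsilon)$ LMO calls, the best linear method is, up to logarithms, the one with $I=1$, which is ordinary mini-batch SFW.

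These are worst-case statements, and we have run no experiments. We did not optimize the threshold on $\delta$ in the lower bound. For $\alpha<1$, our bounds for linear methods do not match when $T$ is polynomially larger than $\kappa$.

## 5 SUMMARY

Under a bounded $(1+\alpha)$-th moment on a compact set, plain averages suffice for nearly optimal high-probability SFO and LMO complexity. In high dimension and at polynomially small failure probability, fixed coefficients cannot achieve both. The Frank-Wolfe stopping test supplies enough adaptivity to do so. The full trade-off for linear methods under infinite variance remains open.

# Supplementary Material

## A PROOFS FOR SECTION 3.1

Rescaling the gradients and the set only rescales the coefficients in (2). We may therefore take $\sigma=2$, $D=4$ and $\epsilon=8/\kappa\le1/40$. Put $h=10\epsilon$. If $h^2(T+1)>1$, then $T\ge\kappa^2/12800$ and (3) holds. So assume

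$$h^2(T+1)\le1.\tag{6}$$

Write $A_t=\sum_ia_{ti}$ and $\|b_t\|_1=\sum_s|b_{ts}|$. The *weight* of a set of indices $t$ is the sum of their $\lambda_t$.

In each instance below, $F(x,\xi)=\langle G,x\rangle$ and the law of $G$ does not depend on $x$. The SFO query points are thus irrelevant. Each instance has $\|\mathbb EG\|\le1$, $\mathbb E\|G-\mathbb EG\|^p\le1$, diameter at most $4$ and optimal value $0$. Each has dimension at most $20n^2T$ and is embedded in $\mathbb R^d$ by adding zero coordinates.

**Pyramids.** Let $P\ni0$ be a compact convex subset of the unit ball of a Euclidean space $E$. Let $e_0,\dots,e_T$ be the standard basis of $\mathbb R^{T+1}$. Write points of $E\times\mathbb R^{T+1}$ as $x=(x',x'')$, and define

$$\mathrm{Pyr}(P)=\mathrm{conv}\big(\{0\}\cup(P\times\{e_0,\dots,e_T\})\big),\qquad f(x)=h\langle\mathbf 1,x''\rangle .$$

The diameter is at most $2\sqrt2$, and $\|\nabla f\|\le1$ by (6). The apex $0$ has value $0$. Every *base point* $(y,e_j)$, $y\in P$, has value $h$. Our LMO returns a base point whenever one is a minimizer, and the apex otherwise.

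Suppose that $G_i''=h\mathbf 1$ for all $i$, and that each $v_s''$ is zero or a basis vector. The vectors $v_0'',\dots,v_{t-1}''$ touch at most $T$ of the $T+1$ coordinates, so some coordinate of $\phi_t''$ equals $A_th$. Comparing a base point in that coordinate with the apex gives

$$\max_{y\in P}\langle-\phi_t',y\rangle\ge A_th\quad\Longrightarrow\quad\text{the LMO returns a base point.}\tag{7}$$

Let $\rho=1/(4(T+1))$. Call an index $t\ge1$ *tame* if $A_th>\rho^2\|b_t\|_1$.

**Lemma A.1.** *The tame indices have weight at least $0.9$.*

*Proof.* Take $E=\mathbb R^{T+1}$, let $P$ be the ball of radius $\rho$, and use exact gradients. The set is

$$\mathcal X=\mathrm{Pyr}(P)+\big(\mathrm{conv}\{\chi_0,\dots,\chi_T\}\times\{0\}\big),$$

where the vectors $\chi_t$ are defined along the deterministic run.

Start with $\chi_0=e_0/\sqrt{T+1}$ and $v_0=(\chi_0,e_0)$. At call $t$, choose a parent $\pi(t)<t$ that minimizes $\langle\phi_t',\chi_s\rangle$ over $s<t$, and put

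$$\chi_t=\chi_{\pi(t)}+e_t/\sqrt{T+1}.$$

Let $v_t$ be $(\chi_t,0)$ plus the answer of the pyramid's LMO, whose first component we take to be a multiple of $\phi_t'$. The convex hull of the $\chi_t$ has diameter at most $1$, so $\mathcal X$ has diameter at most $4$.

These answers are valid for the final set. By induction, $\phi_t'\in\mathrm{span}(e_0,\dots,e_{t-1})$. Hence $\langle\phi_t',\chi_s\rangle=\langle\phi_t',\chi_{\pi(s)}\rangle$ for every $s\ge t$. Following parents until the index drops below $t$ shows that $\chi_t$ minimizes $\langle\phi_t',\chi_s\rangle$ over all $0\le s\le T$. A sum of minimizers over the two summands is a minimizer over $\mathcal X$.

Fix $t$. For $s<t$, let $S_s$ be the sum of $b_{ts'}$ over $s'=s$ and all descendants $s'<t$ of $s$. Then

$$\sum_{s<t}b_{ts}\chi_s=\frac1{\sqrt{T+1}}\sum_{s<t}S_se_s .$$

Each $b_{ts}$ equals $S_s$ minus the values of $S$ at its children. Thus $\|b_t\|_1\le2\|S\|_1\le2\sqrt{T+1}\,\|S\|_2$, and the displayed vector has norm at least $2\rho\|b_t\|_1$. Since $\|v_s'-\chi_s\|\le\rho$, we get $\|\phi_t'\|\ge\rho\|b_t\|_1$.

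If $t\ge1$ is not tame, then $\rho\|\phi_t'\|\ge A_th$, so $f(v_t)=h$ by (7). Also $f(v_0)=h$. The run is deterministic, so its error is at most $\epsilon=h/10$. The indices that are not tame therefore have weight at most $0.1$. □

Multiplying a query by a positive number does not change its minimizers. From now on, normalize $A_t=1$ for every tame $t$. By (6), such an index has $\|b_t\|_1\le16h(T+1)^2\le16h^{-3}$, and so

$$1+\|b_t\|_1<0.02\,\epsilon^{-3}.\tag{8}$$

For the rest of this appendix, set

$$H_t=\Big\{i:|a_{ti}|\ge\frac1{100n^2}\Big\},\qquad\omega=\frac{4\epsilon}K\le0.1,\qquad m=10n\omega\le n.$$

**Lemma A.2.** *There is a set $\mathcal T$ of tame indices, of weight at least $0.7$, such that*

*(a) for every $i$, the set $\{t\in\mathcal T:i\in H_t\}$ has weight at most $\omega$;*

*(b) $|H_t|\le m$ for every $t\in\mathcal T$.*

*Proof.* Let $\mathcal X=[0,1]$, $v_0=1$, $f(x)=x$ and $R=2n^2\epsilon^{-3}$. Take $G=1+\zeta$, where $\zeta$ equals each of $\pm R$ with probability $1/(2R^2)$ and is zero otherwise.

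Fix a set $S$ of at most $K$ samples. Say that $S$ *hits* a tame index $t$ if $S\cap H_t\ne\emptyset$. Consider the outcomes with $|\zeta_i|=R$ on $S$ and $\zeta_i=0$ elsewhere. Each has probability at least

$$(2R^2)^{-K}(1-R^{-2})^n\ge(4R^2)^{-K}>(n\kappa)^{-6K}\ge\delta .$$

The error must therefore be at most $\epsilon$ on each of them.

Choose one of these outcomes uniformly, and let $i\in S\cap H_t$. With probability at least $1/4$, we have both $a_{ti}\zeta_i\le-0.02\,\epsilon^{-3}$ and $\sum_{i'\ne i}a_{ti'}\zeta_{i'}\le0$. In that case $\phi_t<0$ by (8), and $v_t=1$. Averaging over the outcomes shows that the indices hit by $S$ have weight at most $4\epsilon$.

Now pick $K$ samples greedily. At each step, take the sample that hits the largest remaining weight and delete the indices it hits. The deleted weights are nonincreasing and sum to at most $4\epsilon\le0.1$. Afterwards every sample hits remaining weight at most $\omega$, which is (a).

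Summing (a) over $i$ gives $\sum_t\lambda_t|H_t|\le n\omega$ over the remaining indices. Deleting those with $|H_t|>m$ removes weight at most $0.1$. Lemma A.1 completes the proof. □

Let $t\in\mathcal T$. The coefficients $a_{ti}$ sum to $1$. Those outside $H_t$ have total absolute value at most $1/100$. Those in $H_t$ with $|a_{ti}|<1/(4m)$ have total absolute value at most $1/4$. Hence

$$\sum_{i\in H_t:\ |a_{ti}|\ge1/(4m)}|a_{ti}|\ge\frac12.\tag{9}$$

In particular $H_t\ne\emptyset$. It follows that $m\ge1$, $\lambda_t\le\omega$ and $\omega T\ge0.7$. Define

$$r=\lceil20\omega T\rceil\le22\omega T,\qquad\beta=m^{-1/q}/q .$$

**Lemma A.3.** *We have $\beta<13h\sqrt r$.*

*Proof.* Let $E$ consist of $r$ blocks, each a copy of $\mathbb R^{5n^2}$. Take

$$P=\Big\{(y^1,\dots,y^r):\sum_{l=1}^r\|y^l\|\le1\Big\},\qquad\mathcal X=\mathrm{Pyr}(P),\qquad v_0=(0,e_0).$$

The maximum of a linear function over $P$ is its largest block norm, and it is attained at a point supported in one block. Our LMO always uses such a point.

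Let $U$ be a uniformly random standard basis vector of $\mathbb R^{5n^2}$. Let $\zeta$ be an independent symmetric variable with $|\zeta|=\beta\min\{1/W,m\}$, where $W$ is uniform on $(0,1)$. The stochastic gradient is

$$G'=\frac{\zeta}{\sqrt r}(U,\dots,U),\qquad G''=h\mathbf 1 .$$

The noise satisfies the moment bound, because

$$\mathbb E|\zeta|^p=\beta^p\Big(m^{p-1}+\int_{1/m}^1w^{-p}\,dw\Big)\le\beta^pq\,m^{p-1}\le1 .$$

*Most queries contain substantial noise.* Fix $t\in\mathcal T$. If $|a_{ti}|\ge1/(4m)$ and $W_i\le8|a_{ti}|$, then $|a_{ti}\zeta_i|\ge\beta/8$. By (9), the probability that no $i\in H_t$ has $|a_{ti}\zeta_i|\ge\beta/8$ is at most $e^{-4}<0.02$. By Markov's inequality, with probability at least $0.8$ the indices $t$ for which this happens have weight at most $0.1$.

The vectors $U_1,\dots,U_n$ are distinct with probability at least $0.9$. Fix an outcome in the intersection of these two events, which has probability at least $0.7$. Put

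$$Y_t=\sum_{i\in H_t}a_{ti}\zeta_iU_i,\qquad Z_t=\sum_{i\notin H_t}a_{ti}\zeta_iU_i .$$

There is a set $\mathcal T'\subset\mathcal T$ of weight at least $0.6$ on which $\|Y_t\|\ge\beta/8$. Also $\|Z_t\|\le n\beta m/(100n^2)\le\beta/100$.

*The LMO answers cannot cancel this noise.* Some block is used by at most $T/r$ answers. Let $V$ be the span of the answers' components in that block, so that $\dim V\le T/r$.

For $t\in\mathcal T'$, let $\hat Y_t=Y_t/\|Y_t\|$. By Cauchy-Schwarz and Lemma A.2(a), every vector $x$ satisfies

$$\sum_{t\in\mathcal T'}\lambda_t\langle\hat Y_t,x\rangle^2\le\sum_{t\in\mathcal T'}\lambda_t\sum_{i\in H_t}\langle U_i,x\rangle^2\le\omega\|x\|^2 .$$

Sum this over an orthonormal basis of $V$. With $\Pi_V$ the orthogonal projection onto $V$, we get

$$\sum_{t\in\mathcal T'}\lambda_t\|\Pi_V\hat Y_t\|^2\le\frac{\omega T}r\le\frac1{20}.$$

Thus $\|\Pi_V\hat Y_t\|^2\le1/2$ on a subset of $\mathcal T'$ of weight at least $0.5$.

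The component of $\phi_t'$ in the chosen block lies in $(Y_t+Z_t)/\sqrt r+V$. For $t$ in this subset, its norm is at least

$$\frac1{\sqrt r}\Big(\frac{\beta}{8\sqrt2}-\frac\beta{100}\Big)\ge\frac{\beta}{13\sqrt r}.$$

If $\beta\ge13h\sqrt r$, then all these calls return base points by (7). The error would be at least $h/2=5\epsilon$ with probability at least $0.7$, a contradiction. □

*Proof of Theorem 3.1.* Lemma A.3 gives $m^{-2/q}<169\,q^2h^2\cdot22\,\omega T$. Substituting $m=10n\omega$, $h=80/\kappa$ and $\omega=32/(K\kappa)$ yields $T\ge c_\alpha\kappa^2(K\kappa)^{1+2/q}n^{-2/q}$. □

*Proof of Corollary 3.1.* We first recall the standard two-point bound. Let $\mathcal X=[-D/2,D/2]$ and $\eta=(3/\kappa)^q$, with $\kappa\ge6$. For a fixed unknown sign, let $G=\pm\sigma\eta^{-1/p}$ with probability $\eta$, and $G=0$ otherwise. The errors of any point under the two signs sum to $3\epsilon$. The signs cannot be distinguished when all samples vanish, so $(1-\eta)^n\le2\delta$. For $\delta\le1/4$, this gives $n=\Omega(\ell\kappa^q)$.

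If $n>\kappa^{1+3q/2}$, both claims of the corollary follow from $T\ge1$. Otherwise $\delta\le(n\kappa)^{-6}$, and Theorem 3.1 applies with $K=1$. When $T<c_\alpha\kappa^2$, rearranging (3) gives (b), and also (a) if $q=2$. When $T\ge c_\alpha\kappa^2$ and $q=2$, claim (a) follows from $n=\Omega(\kappa^2)$. □

## B PROOFS FOR SECTIONS 3.2 AND 3.3

**Lemma B.1.** *The outputs of the tested version of Algorithm 1 satisfy, for all $u\in\mathcal X$,*

$$\langle g,y-u\rangle+\frac\gamma2\|y-x\|^2\le\frac\gamma2\big(\|u-x\|^2-\|u-x^+\|^2\big)+\mu .\tag{10}$$

*The same holds for the fixed version whenever $\mu\ge2\gamma D^2/(I+1)$.*

*Proof.* Let $\varphi(u)=\langle g,u\rangle+\frac\gamma2\|u-x\|^2$. For all $u$ and $w$,

$$\varphi(w)+\langle\nabla\varphi(w),u-w\rangle=\varphi(u)-\frac\gamma2\|u-w\|^2 .\tag{11}$$

For the tested version, take $w=y$ and use the stopping condition.

For the fixed version, smoothness, the optimality of $v_t$ and (11) give

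$$\varphi(u_t)\le\frac{t-1}{t+1}\varphi(u_{t-1})+\frac2{t+1}\Big(\varphi(u)-\frac\gamma2\|u-u_{t-1}\|^2\Big)+\frac{2\gamma D^2}{(t+1)^2}.$$

Multiply by $t(t+1)/2$, sum over $t\le I$, and apply Jensen's inequality. The result is

$$\varphi(u_I)\le\varphi(u)-\frac\gamma2\|u-x^+\|^2+\frac{2\gamma D^2}{I+1},$$

which implies (10). □

*Proof of Lemma 3.1.* Put $g_k=(k/N)\nabla f(w_k)$ and $E_k=f(z_k)-f(x_*)$. Smoothness and convexity give

$$E_k\le(1-\theta_k)E_{k-1}+\theta_k\langle\nabla f(w_k),\bar y_k-x_*\rangle+\frac{L\theta_k^2}2\|\bar y_k-x_{k-1}\|^2 .$$

Multiply by $k(k+1)/(2N)$, sum over $k$, and use $L/N\le\gamma/4$. This yields

$$\frac{N+1}2E_N\le\frac{\gamma D^2}2+\sum_{k=1}^NR_k,\tag{12}$$

where

$$R_k=\langle g_k,\bar y_k-x_*\rangle+\frac\gamma4\|\bar y_k-x_{k-1}\|^2-\frac\gamma2\big(\|x_*-x_{k-1}\|^2-\|x_*-x_k\|^2\big).$$

*The effect of a bad batch.* Fix $k$. Write $\Delta_\nu=\bar G_\nu-g_k$ and $\tau_j=2^j\tau$. Call a node $\nu$ of depth $j$ *bad* if $\|\Delta_\nu\|>\tau_j$, and *good* otherwise. Let $B_k$ be the number of bad nodes. Define the affine function

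$$\mathrm{gap}(y)=\max_{u\in\mathcal X}\langle g_k,y-u\rangle .$$

At a good node of depth $j$, replacing $g_k$ by $\bar G_\nu$ changes the gap by at most $\tau_jD$. This has three consequences.

- A good root has $\mathrm{gap}(y_{\rm root})\le\mu+\gamma D^2/2+\tau D\le2\tau D$, by (10).
- A good node of depth $j\ge1$ returns a point with gap at most $4\tau_jD=2\tau_{j+1}D$.
- A good node of depth $j\ge1$ returns its input unchanged if that input has gap at most $2\tau_jD$.

Consider a path from the root to a leaf. If it has no bad node, the leaf returns $y_{\rm root}$. If its last bad node has depth $j<J$, the next node returns a point with gap at most $8\tau_jD$, and that point reaches the leaf unchanged. If the leaf itself is bad, its gap is still at most $\sigma D=\tau_JD$.

A node of depth $j$ lies above a fraction $2^{-j}$ of the leaves. Therefore

$$\mathrm{gap}(\bar y_k)\le2\tau D+8\tau DB_k .\tag{13}$$

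*One iteration.* Let $\Delta=\Delta_{\rm root}$, and define

$$\psi_k=\langle\Delta,x_*-x_{k-1}\rangle+\min\Big\{\frac{\|\Delta\|^2}\gamma,\ D\|\Delta\|\Big\},\qquad X_k=\psi_k\,\mathbb 1\{\|\Delta\|\le\tau\}.$$

Note that $-\tau D\le X_k\le2\tau D$. Whenever $\bar y_k=y_{\rm root}$, inequality (10) with $u=x_*$ gives

$$R_k\le\mu+\langle\Delta,x_*-y_{\rm root}\rangle-\frac\gamma4\|y_{\rm root}-x_{k-1}\|^2\le\mu+\psi_k .\tag{14}$$

If $B_k=0$, then (14) applies and $\psi_k=X_k$. If $B_k\ge1$, then (13) and $\gamma D\le\tau$ give $R_k\le11\tau DB_k$. In both cases,

$$R_k\le\mu+X_k+12\tau DB_k .\tag{15}$$

*Moments.* Let $G_1,\dots,G_b$ be a batch, and let $s_1,\dots,s_b$ be independent random signs. Symmetrization and $p\le2$ give

$$\mathbb E\Big\|\sum_i(G_i-\mathbb EG_i)\Big\|^p\le2^p\,\mathbb E\Big\|\sum_is_iG_i\Big\|^p\le4\,\mathbb E\Big(\sum_i\|G_i\|^2\Big)^{p/2}\le4b\sigma^p .$$

Let $\mathbb E_k$ denote expectation given everything before iteration $k$, and put $M=4\sigma^pm^{1-p}$. A node of depth $j$ then has $\mathbb E_k\|\Delta_\nu\|^p\le2^{j(p-1)}M$. By Markov's inequality, it is bad with probability at most $2^{-j}M\tau^{-p}$. Hence

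$$\mathbb E_kB_k\le(J+1)M\tau^{-p}.$$

Put $Q=D(\gamma D)^{1-p}M$, which is at least $D\tau^{1-p}M$. Since $\mathbb E_k\Delta=0$, the truncated inner product in $X_k$ has mean at most $D\,\mathbb E_k[\|\Delta\|\mathbb 1\{\|\Delta\|>\tau\}]\le Q$. Also, for $a\ge0$,

$$\min\{a^2/\gamma,\ Da\}\le D(\gamma D)^{1-p}a^p .\tag{16}$$

Consequently,

$$\mathbb E_kX_k\le2Q,\qquad\mathbb E_kX_k^2\le4D^2\tau^{2-p}M\le4\tau DQ .$$

*Concentration.* The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives

$$\mathbb E_k\exp\Big(\frac{X_k}{2\tau D}\Big)\le\exp\Big(\frac{4Q}{2\tau D}\Big).$$

The batches of one iteration are conditionally independent, so $\mathbb E_ke^{B_k}\le\exp(2\,\mathbb E_kB_k)$. Iterate both bounds over $k$ and apply Markov's inequality. With probability at least $1-2e^{-\ell}=1-\delta$,

$$\sum_kX_k\le4NQ+2\tau D\ell,\qquad\sum_kB_k\le2N(J+1)M\tau^{-p}+\ell .$$

Substituting into (15) and (12), and using $\gamma D^2/2\le\tau D\ell$, we obtain

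$$\frac{N+1}2E_N\le N\mu+15\tau D\ell+28(J+1)NQ .$$

Since $Q=4\sigma D\big(\sigma/(\gamma Dm)\big)^\alpha$, this proves (4). □

*Proof of Theorem 3.2.* Here $\tau=\sigma$, $\gamma D=\sigma I/(12\kappa)\le\tau$ and $2\gamma D^2/(I+1)\le\epsilon/6$. Since $1/\alpha=q-1$, we have $m=O(\kappa^q/I)$. The oracle counts are $n=Nm$ and $T=NI$.

For (a), Lemma 3.1 applies. Since $4L/\gamma\le48\kappa$, we have $N=O(\ell\kappa)$.

For (b), the choice $N=48I$ with $I^2\ge\kappa$ ensures $4L/N\le\gamma$, so (12) holds. As $J=0$, inequality (14) holds at every iteration. By (16), $\mathbb E\psi_k\le Q$. Therefore

$$\mathbb EE_N\le\frac{\gamma D^2}N+2\mu+2Q\le\frac\epsilon{576}+\frac\epsilon3+\frac{\epsilon}{84}\le\epsilon .$$

The counts are $n=O(\kappa^q)$ and $T=48I^2=O(\kappa)$. □

*Proof of Theorem 3.3.* In both cases $\tau D\ge\epsilon\sqrt\kappa/2$, so $\mu\le\tau D/2$ and Lemma 3.1 applies. The parameters (5) satisfy

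$$N=O(\ell\kappa2^{-J}+2^J),\qquad m=O\big(2^J((J+1)\kappa)^{q-1}\big).$$

One iteration uses at most $(J+1)m+2^{J+1}$ gradients. It makes $O(1+\kappa2^{-J})$ LMO calls at the root and at most two at each other node. Taking $J=0$ gives (a). Taking $J=\lceil\frac12\log_2\kappa\rceil$ gives $N=O(\ell\sqrt\kappa)$ and $O(\sqrt\kappa)$ LMO calls per iteration, which yields (b). □
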